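\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\frakP}{\mathfrak P}
\newcommand{\calM}{\mathcal M}
\newcommand{\calI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\hk}{\widehat\kappa}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[The Condition Number of Phase Retrieval]{The Condition Number of Phase Retrieval\\ from $4N-4$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complex polynomial $p$ of degree less than $N$ is determined, up to global phase, by $4N-4$ samples of $|p|$ and $|p'|$ at roots of unity. We prove that the condition number of this problem equals $e^{4GN/\pi}=(3.2099\ldots)^N$ up to a power of $N$, where $G$ is Catalan's constant. We also show that a small random perturbation of any signal has polynomial condition number with high probability.
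\end{abstract}

\maketitle

\section{Introduction}
In phase retrieval one has to find a vector, up to a unimodular factor, from the moduli of linear measurements. The problem occurs in diffraction imaging and in quantum mechanics; see \cite{gkr} for a survey. In $\C^N$, a generic system of $4N-4$ measurements determines every vector \cite{cehv}, and explicit systems of this size were constructed in \cite{bh,fmnw,ph}. Since measured data are never exact, every such system raises two further questions:
\begin{itemize}
\item[(a)] By which factor are errors in the data amplified for the {\em worst} signal?
\item[(b)] By which factor are they amplified for a {\em typical} signal?
\end{itemize}

We study these questions for the system of Philipp \cite{ph}. Let $N\ge2$ and let $\frakP_N$ be the space of complex polynomials $p(z)=\sum_{k=0}^{N-1}p_kz^k$. We identify $p$ with its coefficient vector and write $\|\cdot\|$ for Euclidean norms, including the Frobenius norm of a matrix. With $\omega_m:=e^{2\pi i/m}$, the {\em magnitude map} is
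$$
\calM(p):=\Big(\big(|p(\omega_{2N-1}^j)|\big)_{j=0}^{2N-2},\;\big(|p'(\omega_{2N-3}^j)|\big)_{j=0}^{2N-4}\Big)\in\R^{4N-4}.
$$
The {\em intensity map} $\calI$ is obtained by squaring each entry. Put $d(p,q):=\min_{|c|=1}\|q-cp\|$. Philipp proved that $\calM(p)=\calM(q)$ implies $d(p,q)=0$, also for arbitrary distinct nodes on the unit circle $\T$, and he gave a reconstruction algorithm for exact data. Related uniqueness theorems can be found in \cite{jr,mcd}. We define
$$
\kappa(p):=\sup_q\frac{d(p,q)}{\|\calM(p)-\calM(q)\|},\qquad
\kappa_N:=\sup_p\kappa(p),\qquad
\hk_N:=\sup_{p,q}\frac{\|pp^*-qq^*\|}{\|\calI(p)-\calI(q)\|},
$$
where pairs with $d(p,q)=0$ are excluded. If $\calM(p)$ is known up to an error of norm $\nu$, then a least squares fit recovers $p$ up to an error of at most $2\kappa(p)\nu$. By considering the midpoint of two data vectors, one sees that no method achieves a factor smaller than $\kappa_N$ for all signals.

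Let us recall what is known about (a). For every injective system in finite dimensions the corresponding constants are finite \cite{bz,ccd}, but the proofs use compactness and give no estimate. Cahill, Casazza, and Daubechies \cite{ccd} found spaces of band-limited functions on which the constants grow at least exponentially with the dimension; see \cite{ag} for lower bounds in the Gabor setting. Bodmann and Hammen \cite{bh,bh2} obtained explicit upper bounds for the error, valid for small noise, after passing from $4N-4$ to $6N-3$ measurements. Kech \cite{k} proved stability of a convex program for $5N-6$ explicit measurements and left the size of the constant open. We are not aware of any estimate for Philipp's system, nor of an explicit family of $4N-4$ measurements for which the exact rate of growth is known.

Our main theorem determines this rate. It involves Catalan's constant
$$
G:=\sum_{k=0}^\infty\frac{(-1)^k}{(2k+1)^2}=0.91596\ldots
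$$

\begin{thm}\label{t:main}
There is an absolute constant $C$ such that for all $N\ge2$ we have
$$
N^{-C}e^{4GN/\pi}\le\kappa_N\le N^{C}e^{4GN/\pi}
\qquad\text{and}\qquad
N^{-C}e^{4GN/\pi}\le\hk_N\le N^{C}e^{4GN/\pi}.
$$
\end{thm}

Thus an optimal reconstruction loses about $0.5065\,N$ decimal digits in the worst case. Two further results put this number in context. First, for intensities the rate cannot be improved by moving the nodes on $\T$, by taking polynomially many more samples, or by measuring a fixed number of higher derivatives as well (Proposition \ref{p:all}). In this sense the $4N-4$ samples are already as good as the full functions $|p|^2,|p'|^2,\ldots,|p^{(r)}|^2$ on $\T$. Second, concerning (b), badly conditioned signals are rare in the neighborhood of every signal (Theorem \ref{t:typical}).

The constant in Theorem \ref{t:main} is familiar from Boyd's sharp inequality \cite{b},
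\begin{equation}\label{e:boyd}
\max_\T|u|\cdot\max_\T|v|\;\le\;e^{2G\deg(uv)/\pi}\max_\T|uv|
\end{equation}
for polynomials $u$ and $v$. This inequality bounds the rank one kernel $u(z)v(w)$ by its values on the diagonal $z=w$. Our upper bound rests on an extension of \eqref{e:boyd} to kernels of any rank with the same exponential rate (Lemma \ref{l:kernel}). The lower bound for $\hk_N$ uses the polynomials which show that \eqref{e:boyd} is sharp. For $\kappa_N$ the direct use of this example gives only half of the exponent, and we construct a different one by means of a theorem of Karp and Purbhoo \cite{kp} on polynomials with prescribed Wronskian.

The upper bounds are proved in Section \ref{s:upper} and the lower bounds in Section \ref{s:lower}. Section \ref{s:typical} is devoted to question (b).

\section{Proof of the Upper Bounds in Theorem \ref{t:main}}\label{s:upper}
Throughout, $n:=N-1$, and $A\lesssim B$ means that $A\le N^CB$ with an absolute constant $C$. As $N\ge 2$, this notation also absorbs constant factors. We write $\|\cdot\|_\infty$ for the supremum norm on $\R$. A trigonometric polynomial $T$ of degree at most $m$ satisfies Bernstein's inequalities
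$$
\|T'\|_\infty\le m\|T\|_\infty\qquad\text{and}\qquad|T(t+iy)|\le e^{m|y|}\|T\|_\infty,\quad t,y\in\R.
$$
In particular, if $T$ has degree at most $n$ and $|T(t_0)|=\|T\|_\infty$, then
\begin{equation}\label{e:half}
|T(t)|\ge\tfrac12\|T\|_\infty\qquad\text{for }|t-t_0|\le\tfrac1{2n}.
\end{equation}

Given $p,q\in\frakP_N$, we put $f(t):=p(e^{it})$, $g(t):=q(e^{it})$, and
\begin{equation}\label{e:S}
S_{kl}:=\Re\Big(f^{(k)}\ol{f^{(l)}}-g^{(k)}\ol{g^{(l)}}\Big),\qquad\eps:=\|S_{00}\|_\infty+\|S_{11}\|_\infty.
\end{equation}
Each $S_{kl}$ is a trigonometric polynomial of degree at most $N-1$, and $S_{11}(t)=|p'(e^{it})|^2-|q'(e^{it})|^2$ has degree at most $N-2$. Hence the coefficients of $S_{00}$ and $S_{11}$ are discrete Fourier transforms of the two blocks of $\calI(p)-\calI(q)$. This gives the first inequality in
\begin{equation}\label{e:eps}
\eps\lesssim\|\calI(p)-\calI(q)\|\lesssim(\|p\|+\|q\|)\,\|\calM(p)-\calM(q)\|,
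\end{equation}
and the second follows by factoring differences of squares.

We need three lemmas. The proof of the first one is a maximum principle in the spirit of Ahlfors' lemma \cite{a} and of its use for associated curves \cite{cg}, here applied to a function of two mirror image points. Two-point maximum principles are known from the study of moduli of continuity, see, e.g., \cite{ac}.

\begin{lem}\label{l:kernel}
Let $L(s,t)=\sum_{\nu=1}^r\varphi_\nu(s)\psi_\nu(t)$, where the $\varphi_\nu$ and $\psi_\nu$ are trigonometric polynomials of degree at most $n$. Assume that
$$
|(\partial_s^k\partial_t^lL)(t,t)|\le\eta\qquad\text{for all }t\in\R\text{ and }0\le k,l<r.
$$
Then $|L(s,t)|\le r\,e^{3\pi^2}e^{8Gn/\pi}\,\eta$ for all $s,t\in\R$.
\end{lem}
\begin{proof}
It suffices to treat $\eta>0$, and by scaling we may take $\eta=1$. Define entire functions on $\C^2$ by $\tau_0:=1$ and
$$
\tau_m:=\det\big(\partial_s^k\partial_t^lL\big)_{k,l=0}^{m-1},\qquad m=1,\ldots,r+1.
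$$
Then $\tau_1=L$ and $\tau_{r+1}=0$, and $\tau_m$ is a trigonometric polynomial of degree at most $mn$ in each variable. The Desnanot--Jacobi identity for determinants yields the classical Toda equations
\begin{equation}\label{e:toda}
\tau_m\,\partial_s\partial_t\tau_m-\partial_s\tau_m\,\partial_t\tau_m=\tau_{m-1}\tau_{m+1},\qquad m=1,\ldots,r.
\end{equation}
Fix $t_0\in\R$. On the strip $\Sigma:=\{\zeta=x+iy:0\le x\le\pi\}$ we consider
$$
F_m(\zeta):=\tau_m\big(t_0+\zeta,\,t_0-\ol\zeta\big).
$$
As $\Delta=4\partial_\zeta\partial_{\ol\zeta}$, it follows from \eqref{e:toda} that
\begin{equation}\label{e:laplace}
\Delta\log|F_m|=-4\Re\frac{F_{m-1}F_{m+1}}{F_m^2}\qquad\text{wherever }F_m\ne0.
\end{equation}
For $x=0$ and for $x=\pi$ the two arguments of $\tau_m$ agree modulo $2\pi$. The trigonometric polynomial $t\mapsto\tau_m(t,t)$ has degree at most $2mn$ and is bounded by $m!$ on $\R$. Therefore,
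\begin{equation}\label{e:boundary}
|F_m(\zeta)|^{1/m}\le re^{2n|y|}\qquad\text{for }\zeta\in\partial\Sigma,\ m=1,\ldots,r.
\end{equation}

Next, put
$$
h(x+iy):=|y|+\frac4\pi\sum_{k\ge1\text{ odd}}\frac{\sin kx}{k^2}\,e^{-k|y|}.
$$
This function is continuous on $\Sigma$, equals $|y|$ on $\partial\Sigma$, and is harmonic for $y\ne0$. Since $\frac4\pi\sum_{k\text{ odd}}\frac{\sin kx}k=1$ on $(0,\pi)$, we have $\partial_yh\to0$ as $y\to0$, locally uniformly in $x\in(0,\pi)$. Hence $h$ is harmonic in the whole interior of $\Sigma$. From $\frac d{dx}h(x)=\frac2\pi\log\cot\frac x2$ we get
\begin{equation}\label{e:hmax}
h(x)\le h(\pi/2)=4G/\pi,\qquad 0\le x\le\pi.
\end{equation}

Assume that $F_1\not\equiv0$ and define
$$
u_m:=\frac1m\log|F_m|-2nh+3x^2-\frac{y^2}2,\qquad m=1,\ldots,r.
$$
These functions are upper semicontinuous on $\Sigma$, and they tend to $-\infty$ as $|y|\to\infty$ because $F_m$ grows at most exponentially. So $u_m(\zeta)$ attains a finite maximum over all $m\in\{1,\ldots,r\}$ and $\zeta\in\Sigma$, say at $(m,\zeta_0)$. At $\zeta_0$ we have $F_m\neq0$ and $|F_l|\le|F_m|^{l/m}$ for $l=1,\ldots,r$. The latter is trivially true for $l=0$ and $l=r+1$ as well. Thus $|F_{m-1}F_{m+1}|\le|F_m|^2$ at $\zeta_0$. If $\zeta_0$ were an interior point, \eqref{e:laplace} would give
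$$
\Delta u_m(\zeta_0)\ge-\frac4m+6-1>0,
$$
which is impossible at a maximum. Hence $\zeta_0\in\partial\Sigma$, and by \eqref{e:boundary} the maximum is at most $\log r+3\pi^2$. Evaluating $u_1$ at $y=0$ and using \eqref{e:hmax}, we obtain
$$
|L(t_0+x,t_0-x)|\le r\,e^{3\pi^2}e^{8Gn/\pi},\qquad0\le x\le\pi.
$$
This also holds if $F_1\equiv0$. Modulo $2\pi$, every pair $(s,t)\in\R^2$ is of the form $(t_0+x,t_0-x)$, and the lemma follows.
\end{proof}

The second lemma provides the derivative bounds required in Lemma \ref{l:kernel}.

\begin{lem}\label{l:jets}
With the notation \eqref{e:S} we have $\|S_{kl}\|_\infty\lesssim\eps$ for $0\le k,l\le3$.
\end{lem}
\begin{proof}
If $p=0$ or $q=0$, this follows from Bernstein's inequality. Otherwise, write $f'/f=a+ib$ and $g'/g=\alpha+i\beta$ with real-valued $a,b,\alpha,\beta$. Each of the five functions
\begin{equation}\label{e:five}
f,\quad g,\quad a-\alpha,\quad b-\beta,\quad b+\beta
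\end{equation}
is a rational function of $e^{it}$ of degree at most $4n$. Those which do not vanish identically have altogether at most $40n$ zeros and poles $\zeta\in\C$. Let $Z$ be the set of all $t\in\R$ for which $e^{it}$ has distance less than $(200N^2)^{-1}$ from one of these points. Then $Z$ has measure less than $1/N$ in each period.

Let $t\notin Z$. If $R\not\equiv0$ is one of the functions \eqref{e:five}, then $R'/R$ is a sum of at most $8n$ terms $\pm ie^{it}/(e^{it}-\zeta)$. So $R'/R$ and its first two derivatives are $\lesssim1$ in modulus at $t$. Consequently, for $k=0,1,2$,
\begin{equation}\label{e:logder}
|a^{(k)}|,\,|b^{(k)}|,\,|\alpha^{(k)}|,\,|\beta^{(k)}|\lesssim1\qquad\text{and}\qquad|R^{(k)}|\lesssim|R|
\end{equation}
at $t$, where the last estimate is trivial if $R\equiv0$. With $\rho:=|g|^2$ we have
\begin{align*}
S_{00}'&=2aS_{00}+2\rho(a-\alpha),\\
S_{11}&=(a^2+b^2)S_{00}+\rho(a-\alpha)(a+\alpha)+\rho(b-\beta)(b+\beta).
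\end{align*}
Since $\|S_{00}'\|_\infty\le n\eps$, we conclude that $\rho|a-\alpha|\lesssim\eps$ and $\rho|b-\beta||b+\beta|\lesssim\eps$ at $t$. Now \eqref{e:logder} and the identity
$$
2\big(b^{(k)}b^{(l)}-\beta^{(k)}\beta^{(l)}\big)=(b-\beta)^{(k)}(b+\beta)^{(l)}+(b+\beta)^{(k)}(b-\beta)^{(l)}
$$
show that, at $t$,
\begin{equation}\label{e:even}
\rho\,|a^{(k)}-\alpha^{(k)}|\lesssim\eps\quad\text{and}\quad\rho\,|b^{(k)}b^{(l)}-\beta^{(k)}\beta^{(l)}|\lesssim\eps,\qquad0\le k,l\le2.
\end{equation}

For $0\le k,l\le3$ we have $\Re\big(f^{(k)}\ol{f^{(l)}}\big)=|f|^2P_{kl}[a,b]$, where $P_{kl}[a,b]$ is a universal real polynomial in $a,a',a'',b,b',b''$. Changing the sign of $b$ amounts to complex conjugation of $f$ and leaves $P_{kl}$ unchanged. Hence $P_{kl}$ is a polynomial in $a,a',a''$ and in the products of two factors from $b,b',b''$. By \eqref{e:logder} and \eqref{e:even},
$$
|S_{kl}|=\big|S_{00}P_{kl}[a,b]+\rho\big(P_{kl}[a,b]-P_{kl}[\alpha,\beta]\big)\big|\lesssim\eps\qquad\text{on }\R\setminus Z.
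$$
As $Z$ contains no interval of length $1/n$, the claim follows from \eqref{e:half}.
\end{proof}

We could now apply Lemma \ref{l:kernel} to the kernel $\Re\big(f(s)\ol{f(t)}-g(s)\ol{g(t)}\big)$, but this would give twice the correct exponent. We therefore construct a kernel of the same degree whose derivatives on the diagonal are of size $\eps^2$. For $x,y\in\C^2$ put
$$
(x|y):=\Re(x_1\ol{y_1}-x_2\ol{y_2}),\qquad
[x,y]:=\big(\Im(y_1\ol{x_1}+y_2\ol{x_2}),\;y_1\ol{x_2}-x_1\ol{y_2}\big)\in\R\times\C,
$$
and on $\R\times\C$ define $Q\big((a,z),(b,w)\big):=ab-\Re(z\ol w)$. All three maps are bilinear over $\R$, and $[x,x]=0$. The next lemma is a form of the product rule for the norm of split quaternions.

\begin{lem}\label{l:algebra}
For $x,y\in\C^2$ we have
\begin{equation}\label{e:lagrange}
\begin{split}
Q([x,y],[x,y])&=(x|x)(y|y)-(x|y)^2\\
&=\big(\Im(y_1\ol{x_1}-y_2\ol{x_2})\big)^2-|y_1x_2-x_1y_2|^2.
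\end{split}
\end{equation}
Moreover, $|Q([x^1,x^2],[x^3,x^4])|\le6\max_{k,l}|(x^k|x^l)|^2$ for all $x^1,\ldots,x^4\in\C^2$.
\end{lem}
\begin{proof}
Write $y_k\ol{x_k}=r_k+is_k$ with real $r_k,s_k$. Then each of the three expressions in \eqref{e:lagrange} equals $s_1^2+s_2^2+2r_1r_2-|y_1x_2|^2-|x_1y_2|^2$. Now consider
$$
\Omega(x^1,x^2,x^3,x^4):=Q([x^1,x^2],[x^3,x^4])-(x^1|x^3)(x^2|x^4)+(x^1|x^4)(x^2|x^3).
$$
This form is alternating in each of the pairs $(x^1,x^2)$ and $(x^3,x^4)$, and it is symmetric under the exchange of the pairs. By \eqref{e:lagrange}, $\Omega(x,y,x,y)=0$, and polarization in $y$ gives $\Omega(x,y,x,\tilde y)=0$. So $\Omega$ is an alternating $4$-form on $\C^2=\R^4$. Its value at $(1,0),(i,0),(0,1),(0,i)$ is $1$, hence it is the determinant. It follows that $\Omega^2=\det\big((x^k|x^l)\big)_{k,l}$, and Hadamard's inequality yields $|\Omega|\le4\max_{k,l}|(x^k|x^l)|^2$.
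\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem {\rm\ref{t:main}}]
Let $p,q\in\frakP_N$ and put
$$
\gamma:=(f,g),\qquad J:=[\gamma,\gamma']=\big(\Im(f'\ol f+g'\ol g),\,f'\ol g-f\ol{g'}\big),\qquad L(s,t):=Q(J(s),J(t)).
$$
The three real components of $J$ are trigonometric polynomials of degree at most $n$, so $L$ has the form required in Lemma \ref{l:kernel} with $r=3$. We have
$$
J'=[\gamma,\gamma''],\qquad J''=[\gamma',\gamma'']+[\gamma,\gamma'''],\qquad(\gamma^{(k)}|\gamma^{(l)})=S_{kl}.
$$
Lemmas \ref{l:jets} and \ref{l:algebra} therefore show that $|(\partial_s^k\partial_t^lL)(t,t)|\lesssim\eps^2$ for $0\le k,l\le2$. By Lemma \ref{l:kernel},
\begin{equation}\label{e:L}
|L(s,t)|\lesssim e^{8GN/\pi}\eps^2\qquad\text{for all }s,t\in\R.
\end{equation}

Let $X:=pp^*-qq^*$, that is, $X_{kl}=p_k\ol{p_l}-q_k\ol{q_l}$, and put
$$
A:=\sum_kk|p_k|^2,\qquad B:=\sum_kk|q_k|^2,\qquad D:=\sum_kkp_k\ol{q_k}.
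$$
The mean value of $J$ is $(A+B,2iD)$. Since $|D|^2\le AB$, the mean value of $L$ is
$$
(A+B)^2-4|D|^2\;\ge\;A^2+B^2-2|D|^2=\sum_{k,l}kl\,|X_{kl}|^2.
$$
Thus \eqref{e:L} gives $|X_{kl}|\lesssim e^{4GN/\pi}\eps$ for $k,l\ge1$. For $k\ge0$, the $k$-th Fourier coefficient of $S_{00}$ equals $X_{k0}+\sum_{l=1}^{n-k}X_{k+l,l}$ and has modulus at most $\eps$. Hence the same bound holds for $X_{k0}=\ol{X_{0k}}$, and so $\|X\|\lesssim e^{4GN/\pi}\eps$. By \eqref{e:eps}, this proves $\hk_N\lesssim e^{4GN/\pi}$.

Finally, $d(p,q)^2=\|p\|^2+\|q\|^2-2|\langle p,q\rangle|$ implies
\begin{align*}
\|X\|^2&=\|p\|^4+\|q\|^4-2|\langle p,q\rangle|^2\ge\tfrac12\big((\|p\|^2+\|q\|^2)^2-4|\langle p,q\rangle|^2\big)\\
&\ge\tfrac14\,d(p,q)^2(\|p\|+\|q\|)^2.
\end{align*}
Together with the second inequality in \eqref{e:eps}, this yields $\kappa_N\lesssim\hk_N$.
\end{proof}

\section{Proof of the Lower Bounds in Theorem \ref{t:main}}\label{s:lower}
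We shall use the classical integrals
\begin{equation}\label{e:integrals}
\int_0^{\pi/2}\log\Big(2\cos\frac t2\Big)\,dt=G\qquad\text{and}\qquad\int_0^{\pi/2}\log\cot\frac t2\,dt=2G.
\end{equation}
For intensities, the lower bound does not depend on the nodes at all.

\begin{prop}\label{p:all}
For every $r\ge1$ there is a constant $C_r$ with the following property. For each $N\ge2$ there exist $p,q\in\frakP_N$ with $pp^*\ne qq^*$ and
$$
\max_{0\le k\le r}\;\max_{z\in\T}\big||p^{(k)}(z)|^2-|q^{(k)}(z)|^2\big|\le N^{C_r}e^{-4GN/\pi}\,\|pp^*-qq^*\|.
$$
\end{prop}
\begin{proof}
Write $z^{2n}+1=u(z)v(z)$, where the monic polynomials $u$ and $v$ have their zeros in the upper and in the lower half-plane, respectively. Then $|u(-i)|=|v(i)|=\prod_{j=1}^n2\cos(\theta_j/2)$, where the $\theta_j$ are the midpoints of $n$ equal subintervals of $[-\pi/2,\pi/2]$. Since $\log(2\cos\frac t2)$ is concave there, \eqref{e:integrals} shows that the product is at least $e^{2Gn/\pi}$. Hence $\|u\|\|v\|\ge N^{-1}e^{4Gn/\pi}$.

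Choose $c\in\T$ such that $\langle u,cv\rangle$ is real, and put $p:=u+cv$, $q:=u-cv$. Then
$$
\|pp^*-qq^*\|^2=8\|u\|^2\|v\|^2+8\langle u,cv\rangle^2\ge8\|u\|^2\|v\|^2,
$$
while $\big||p^{(k)}|^2-|q^{(k)}|^2\big|\le4|u^{(k)}v^{(k)}|$. The product $u^{(k)}v^{(k)}$ is a sum of at most $n^{2k}$ polynomials, each obtained from $z^{2n}+1$ by removing $2k$ linear factors. As the zeros lie on $\T$, removing one factor multiplies the $\ell^1$-norm of the coefficients by at most $2n$. Hence $|u^{(k)}v^{(k)}|\le2(2n^2)^{2k}$ on $\T$, and the claim follows.
\end{proof}

For magnitudes more is needed, because a difference of magnitudes is a difference of intensities divided by a sum of magnitudes, and this sum may be exponentially small compared with $\|p\|$. We shall arrange that the data of $p$ and $q$ agree {\em exactly} at all but four nodes. This leads to prescribing the zeros of a Wronskian. By a theorem of Eremenko and Gabrielov \cite{eg}, real zeros can be prescribed for the Wronskian of two real polynomials. To select a solution of the right size we use the following formula.

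Let $k\ge1$ and $y_1,\ldots,y_{2k}>0$, and let $M$ be the irreducible unitary representation of the symmetric group $\mathfrak S_{2k}$ which belongs to the partition $(k,k)$. For a partition $\lambda$, with irreducible character $\chi^\lambda$, define an operator on $M$ by
$$
\beta^\lambda:=\sum_{\substack{I\subset\{1,\ldots,2k\}\\|I|=|\lambda|}}\Big(\prod_{j\notin I}y_j\Big)\sum_{\sigma\in\mathfrak S_I}\chi^\lambda(\sigma)\,\sigma,
$$
where $\mathfrak S_I$ is the group of permutations of $I$. We need the following special case of \cite[Theorem 1.3]{kp}.

\begin{thm}[Karp and Purbhoo]\label{t:kp}
The operators $\beta^\lambda$ commute. For each of their joint eigenvectors there are complex polynomials $u,v$ of degree at most $k+1$ with
\begin{equation}\label{e:wronski}
u(y)v'(y)-u'(y)v(y)=\prod_{j=1}^{2k}(y+y_j)
\end{equation}
such that, for $k\ge\lambda_1\ge\lambda_2\ge0$, the eigenvalue of $\beta^{(\lambda_1,\lambda_2)}$ is the Pl\"ucker coordinate\footnote{Pl\"ucker coordinates are defined up to a common factor. Here the factor is fixed by \eqref{e:wronski}, since for the empty partition both quantities equal $y_1\cdots y_{2k}$.}
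$$
u^{(\lambda_2)}(0)\,v^{(\lambda_1+1)}(0)-u^{(\lambda_1+1)}(0)\,v^{(\lambda_2)}(0).
$$
\end{thm}

\begin{lem}\label{l:pencil}
Let $y_1,\ldots,y_{2k}>0$ and $m:=k+1$. Then there are real polynomials $u=\sum_{j=0}^mu_jy^j$ and $v=\sum_{j=0}^mv_jy^j$ which satisfy \eqref{e:wronski} and
$$
u_0v_m-u_mv_0\ge\frac1m\,y_{k+1}\cdots y_{2k}.
$$
\end{lem}
\begin{proof}
The operators $\beta^\lambda$ are self-adjoint, because $\chi^\lambda(\sigma^{-1})=\chi^\lambda(\sigma)\in\R$. The character $\chi^{(k)}$ is trivial, so
$$
\beta^{(k)}=k!\sum_{|I|=k}\Big(\prod_{j\notin I}y_j\Big)\Pi_I,
$$
where $\Pi_I$ is the orthogonal projection onto the vectors fixed by $\mathfrak S_I$. As the diagram $(k)$ is contained in $(k,k)$, the branching rule gives $\Pi_I\ne0$. All summands are positive semidefinite. Keeping only $I=\{1,\ldots,k\}$, we see that the largest eigenvalue of $\beta^{(k)}$ is at least $k!\,y_{k+1}\cdots y_{2k}$.

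Apply Theorem \ref{t:kp} to a joint eigenvector with this eigenvalue. The eigenvalue then equals $m!\,(u_0v_m-u_mv_0)$, which gives the asserted inequality. All Pl\"ucker coordinates are real, so the span of $u$ and $v$ has a real basis. We normalize this basis such that \eqref{e:wronski} holds. The change of basis then has determinant one and preserves $u_0v_m-u_mv_0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem {\rm\ref{t:main}}]
The bound for $\hk_N$ follows from Proposition \ref{p:all} with $r=1$. For $\kappa_N$ we may assume that $N\ge8$, since $\kappa_N>0$ for all $N$. Put
$$
\vartheta:=\frac{2\pi}{2n-1}<\frac12,\qquad m:=\Big\lfloor\frac n2\Big\rfloor,\qquad k:=m-1,
$$
and $t_j:=(n-2m+j)\vartheta$ for $j=0,\ldots,2k+1$. Then $t_0\in\{0,\vartheta\}$, $t_{2k+1}=\pi-\vartheta/2$, and $t_k<\pi/2<t_{k+1}$. Every node at which $|p'|$ is sampled is equal to $1$ or to one of the points $e^{\pm it_j}$. Let
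$$
a:=\cos t_0,\qquad b:=\cos t_{2k+1},\qquad y_j:=\frac{a-\cos t_j}{\cos t_j-b}>0,\quad j=1,\ldots,2k.
$$

We first claim that
\begin{equation}\label{e:products}
\prod_{j=1}^ky_j^{-1}\gtrsim e^{4GN/\pi}\qquad\text{and}\qquad\prod_{j=k+1}^{2k}y_j\gtrsim e^{4GN/\pi}.
\end{equation}
Both $1-a$ and $1+b$ lie in $[0,\vartheta^2]$. Since $\cos t_j$ is positive for $j\le k$ and negative for $j>k$, it follows that
$$
y_j^{-1}\ge(1-\vartheta^2)\cot^2\frac{t_j}2\quad(j\le k),\qquad y_j\ge(1-\vartheta^2)\cot^2\frac{\pi-t_j}2\quad(j>k).
$$
The sequences $t_1,\ldots,t_k$ and $\pi-t_{2k},\ldots,\pi-t_{k+1}$ increase in steps of $\vartheta$, start in $(0,2\vartheta]$, and end in $(\pi/2-\vartheta,\pi/2)$. The function $\log\cot\frac t2$ is positive and decreasing on $(0,\pi/2)$. By \eqref{e:integrals}, its sum over either sequence is at least
$$
\frac1\vartheta\int_{2\vartheta}^{\pi/2}\log\cot\frac t2\,dt=\frac{2GN}\pi-O(\log N).
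$$
As $(1-\vartheta^2)^k\gtrsim1$, this proves \eqref{e:products}.

Now take $u$ and $v$ from Lemma \ref{l:pencil} and define real polynomials of degree at most $m$ by
$$
U(x):=(x-b)^m\,u\Big(\frac{x-a}{x-b}\Big),\qquad V(x):=(x-b)^m\,v\Big(\frac{x-a}{x-b}\Big).
$$
By \eqref{e:wronski}, their Wronskian is
$$
W(x):=U(x)V'(x)-U'(x)V(x)=(a-b)\prod_{j=1}^{2k}\big(x-a+y_j(x-b)\big).
$$
It vanishes at $\cos t_1,\ldots,\cos t_{2k}$, and
$$
W(a)=(a-b)^{2k+1}y_1\cdots y_{2k},\qquad W(b)=(a-b)^{2k+1}.
$$
Moreover,
$$
B:=|U(a)V(b)-U(b)V(a)|=(a-b)^{2k+2}(u_0v_m-u_mv_0).
$$
Since $a-b\ge1$, Lemma \ref{l:pencil} and \eqref{e:products} imply
\begin{equation}\label{e:WB}
\max\{W(a),W(b)\}\lesssim e^{-4GN/\pi}B.
\end{equation}
Neither $W$ nor $B$ changes if we transform $(U,V)$ by a matrix in $SL_2(\R)$. We may therefore assume that $U(\cos t)$ and $V(\cos t)$ are orthogonal and of equal norm in $L^2(0,2\pi)$. Put
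$$
F(t):=U(\cos t)+iV(\cos t),\qquad p(e^{it}):=e^{imt}F(t),\qquad q(e^{it}):=e^{imt}\ol{F(t)}.
$$
As $2m\le n$, this defines polynomials $p,q\in\frakP_N$, and $|p|=|q|$ on $\T$. From $\int_0^{2\pi}F^2\,dt=0$ we obtain $\langle p,q\rangle=0$, so that $d(p,q)=\sqrt2\,\|p\|$.

At the point $e^{it}$ we have $|p'|=|F'+imF|$ and $|q'|=|F'-imF|$. Hence
$$
|p'|^2-|q'|^2=4m\Im(F'\ol F)=-4m\sin t\;W(\cos t),\qquad|p'|+|q'|\ge2m|F(t)|.
$$
So $\calM(p)$ and $\calM(q)$ can differ only at the nodes $e^{\pm it}$ with $t\in\{t_0,t_{2k+1}\}$, and there they differ by at most $2W(\cos t)/|F(t)|$. Since $B\le|F(t_0)||F(t_{2k+1})|$ and $\|F\|_\infty\le\sqrt N\|p\|$, we have $|F(t)|\ge B/(\sqrt N\|p\|)$ for both values of $t$. With \eqref{e:WB} we arrive at
$$
\|\calM(p)-\calM(q)\|\lesssim e^{-4GN/\pi}\|p\|\le e^{-4GN/\pi}d(p,q),
$$
that is, $\kappa_N\gtrsim e^{4GN/\pi}$.
\end{proof}

\section{A Polynomial Bound for Typical Signals}\label{s:typical}
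For $p\in\frakP_N\setminus\{0\}$ and $f(t)=p(e^{it})$ we put
$$
j_p:=\Im(f'\ol f)\qquad\text{and}\qquad\mu(p):=\|p\|^{-2}\min_{t\in\R}\big(|j_p(t)|+|j_p'(t)|\big).
$$
Note that $j_p'=\Im(f''\ol f)$. The uniqueness proof in \cite{ph} determines $j_p$ up to sign and then fixes the sign by means of the mean value $\sum_kk|p_k|^2$ of $j_p$. The following lemma is a quantitative version of that argument.

\begin{lem}\label{l:mu}
If $\mu(p)>0$, then $\kappa(p)\lesssim\mu(p)^{-4}$.
\end{lem}
\begin{proof}
Both sides are invariant under scaling, so let $\|p\|=1$ and write $\mu:=\mu(p)$. From $\mu\le|f|(|f'|+|f''|)$ on $\R$ we obtain
\begin{equation}\label{e:mu}
\mu\lesssim\min_\R|f|\le1\qquad\text{and}\qquad\mu^2\lesssim\sum_kk|p_k|^2.
\end{equation}
Let $q\in\frakP_N$ and $\nu:=\|\calM(p)-\calM(q)\|$. The discrete Parseval identity for the first block of $\calM$ gives $\big|\|q\|-1\big|\le\nu$, and thus $d(p,q)\le2+\nu$. This implies $d(p,q)\lesssim\mu^{-4}\nu$ unless
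\begin{equation}\label{e:small}
\nu\le N^{-C_0}\mu^4,
\end{equation}
where $C_0$ is a large absolute constant at our disposal. So we assume \eqref{e:small}, with $C_0$ so large that $\nu\le1$. The implied constants in the rest of the proof do not depend on $C_0$.

We have $\|q\|\le2$, and hence $\eps\lesssim\nu$ by \eqref{e:eps}. Put $T_\pm:=j_p\pm j_q$, where $j_q:=\Im(g'\ol g)$. The identity $j_p^2=|f|^2|f'|^2-\frac14\big((|f|^2)'\big)^2$ and its analogue for $q$ yield
\begin{equation}\label{e:TT}
\|T_+T_-\|_\infty\lesssim\nu.
\end{equation}
The closed sets $E_\pm:=\{t:|T_\pm(t)|+|T_\pm'(t)|\ge\mu\}$ cover $\R$, since $T_++T_-=2j_p$. Let $K\lesssim1$ be a common upper bound for $N\mu$, $\|T_\pm'\|_\infty$, and $\|T_\pm''\|_\infty$, and set $\delta:=\mu/(4K)\le1/(4N)$. If $t_0\in E_\pm$, then one of the functions $|T_\pm|$ and $|T_\pm'|$ is at least $\mu/4$ throughout $[t_0-\delta,t_0+\delta]$. In either case,
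\begin{equation}\label{e:quarter}
|T_\pm|\ge\frac{\mu\delta}{16}\gtrsim\mu^2\quad\text{on at least three quarters of }[t_0-\delta,t_0+\delta].
\end{equation}
If $E_+$ and $E_-$ had a common point, then \eqref{e:TT} and \eqref{e:quarter} would give $\mu^4\lesssim\nu$, which contradicts \eqref{e:small} for large $C_0$. As $\R$ is connected, it follows that $E_+=\R$ or $E_-=\R$.

Suppose that $E_-=\R$. We apply \eqref{e:quarter} for $T_-$ at a maximum point $t_0$ of $|T_+|$. Together with \eqref{e:half} and \eqref{e:TT}, this gives $\|T_+\|_\infty\lesssim\mu^{-2}\nu$. But the mean value of $T_+$ is $\gtrsim\mu^2$ by \eqref{e:mu}, so again $\mu^4\lesssim\nu$, a contradiction.

Thus $E_+=\R$, and the same argument gives $\|T_-\|_\infty\lesssim\mu^{-2}\nu$. By \eqref{e:lagrange} with $x=(f,g)$ and $y=(f',g')$,
$$
|f'g-fg'|^2=T_-^2-S_{00}S_{11}+\tfrac14(S_{00}')^2\lesssim\mu^{-4}\nu^2.
$$
In view of \eqref{e:mu}, this implies $|(g/f)'|\lesssim\mu^{-4}\nu$. With $c:=g(0)/f(0)$ we conclude that $\|q-cp\|\lesssim\mu^{-4}\nu$. Finally, $\big||c|-1\big|\le\|q-cp\|+\nu$, and so $d(p,q)\lesssim\mu^{-4}\nu$.
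\end{proof}

We state our answer to question (b) in the form of a smoothed analysis in the sense of Spielman and Teng \cite{st}. The choice $p^0=0$ covers Gaussian random polynomials.

\begin{thm}\label{t:typical}
There is an absolute constant $C$ with the following property. Let $N\ge3$, let $p^0\in\frakP_N$ with $\|p^0\|\le1$, and let $\sigma,\theta\in(0,1]$. If $\xi\in\frakP_N$ has independent standard complex Gaussian coefficients, then with probability at least $1-\theta$ we have
$$
\kappa(p^0+\sigma\xi)\le\Big(\frac N{\sigma\theta}\Big)^C.
$$
\end{thm}
\begin{proof}
Put $p:=p^0+\sigma\xi$ and $R:=N^4\big(1+\sqrt{2N/\theta}\big)$. By Markov's inequality, the event $\mathcal E:=\{\|p\|\le N^{-4}R\}$ has probability at least $1-\theta/2$. On $\mathcal E$ we have $\|f^{(k)}\|_\infty\le R$ for $k\le3$, so $|j_p|+|j_p'|$ is Lipschitz with constant $3R^2$.

Fix $t\in\R$ and $\eta\in(0,1]$. Conditionally on $\xi_3,\ldots,\xi_n$, the vector $(f(t),f'(t),f''(t))$ is the image of $\sigma(\xi_0,\xi_1,\xi_2)$ under a complex affine map whose determinant has modulus $2$. Hence its density on $\C^3$ is at most $\sigma^{-6}$. For $z_0\ne0$, the set $\{z:|z|\le R,\ |\Im(z\ol{z_0})|\le\eta\}$ has area at most
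$$
4R\min\{R,\eta/|z_0|\}\le4R^{5/4}(\eta/|z_0|)^{3/4}.
$$
We integrate the square of this bound over $|z_0|\le R$ and obtain
$$
\mathbb P\big(\mathcal E\text{ and }|j_p(t)|+|j_p'(t)|\le\eta\big)\le64\pi\,\sigma^{-6}R^3\eta^{3/2}.
$$
Now take an equidistant grid on the circle with at most $20R^2/\eta$ points and mesh at most $\eta/(3R^2)$. If $\mathcal E$ occurs and $|j_p|+|j_p'|>\eta$ on the grid, then $\mu(p)\ge\eta/(2R^2)$. The probability that this fails is at most
$$
\theta/2+1280\pi\,\sigma^{-6}R^5\eta^{1/2}.
$$
This is at most $\theta$ for $\eta:=(\sigma\theta/N)^{C_1}$ with a large absolute constant $C_1$. The theorem now follows from Lemma \ref{l:mu}.
\end{proof}

\end{document}
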